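# A topological limit on direct STFT phase retrieval with localized windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct phase retrieval from spectrograms divides by the ambiguity function of the window, so it needs a lower bound for that function on a large disc. Alaifari and Yang proposed two ways of using several windows: summing the spectrograms before dividing, or dividing separately and patching the results. We determine how far each scheme can be improved for window families with time-frequency decay of order $\beta>3$. On a disc of radius $R$, the best threshold for patching has order $R^{-\beta}$, and two explicit windows attain it. The best threshold for summing, with any finite number of windows, has order exactly $R^{-\beta-1}$. The loss comes from a winding number, and a single window loses at least as much. A power is also lost under a moment condition. For windows of finite time-frequency variance, two patched windows reach the order $R^{-2}$, while no sum exceeds the order $R^{-7/3}$. Finally, for decay of order $\beta>3$ and $L^2$ noise, two patched windows recover the ambiguity function of the signal at the optimal rate. On sufficiently smooth and localized signal classes, summing and dividing cannot.

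## 1. Introduction

Detectors in diffraction imaging record intensities but no phases, and many audio methods work with magnitudes alone. Both lead to the problem of recovering a signal $f\in L^2(\mathbb R)$, up to a constant phase, from the modulus of its *short-time Fourier transform* (STFT)
$$V_gf(x,y)=\int_{\mathbb R} f(t)\overline{g(t-x)}e^{-2\pi ity}\,dt .$$
Define the *ambiguity functions*
$$\mathcal A(u,v)(x,y)=\int_{\mathbb R} u(t+x/2)\overline{v(t-x/2)}e^{-2\pi ity}\,dt=e^{\pi ixy}V_vu(x,y),\qquad \mathcal Ag=\mathcal A(g,g).$$
The function $\mathcal Af$ determines $f$ up to phase, and it is tied to the data by
$$\mathcal F(|V_gf|^2)(y,-x)=\mathcal Af(x,y)\,\overline{\mathcal Ag(x,y)}.\tag{1.1}$$
One can therefore recover $\mathcal Af$ by division wherever $\mathcal Ag$ is not too small.

Alaifari and Yang [2] enlarge this region by using a finite family $\mathbf g=(g_j)$ of windows. Their Algorithm 1, designed for rotated and dilated Gaussians, adds the spectrograms and divides once. We call this *summing*. Their Algorithm 2, designed for Hermite functions, assigns a region to each window. We call this *patching*. Both schemes make sense for arbitrary windows. The thresholds at which they cover the closed centered disc $B_R$ are
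$$\varepsilon_{\rm sum}(\mathbf g,R)=\min_{B_R}\Big|\sum_j\mathcal Ag_j\Big|,\qquad \varepsilon_{\rm pat}(\mathbf g,R)=\min_{B_R}\max_j|\mathcal Ag_j| .$$
The noise terms in the estimates of [2] carry the reciprocal of the threshold.

An STFT is a local representation only if its window is localized in time and frequency. Let $h_0(t)=2^{1/4}e^{-\pi t^2}$, $V=V_{h_0}$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. We measure the localization of a family by the standard modulation space norms
$$\|\mathbf g\|_\beta^2=\sup_{z\in\mathbb R^2}\langle z\rangle^{2\beta}\sum_j|Vg_j(z)|^2,\qquad \|\mathbf g\|_{Q^s}^2=\int_{\mathbb R^2}\langle z\rangle^{2s}\sum_j|Vg_j(z)|^2\,dz .$$
The space $Q^1$ consists of the windows with finite variance in both time and frequency.

Phase retrieval with one Gaussian window is severely ill-posed [1], and local stability results for particular windows are given in [5, 15]. Uniqueness with several windows is studied in [4, 6, 13]. Closest to our subject is the work of Gröchenig, Jaming and Malinnikova [12], who construct non-Gaussian windows with zero-free ambiguity functions and show that zeros must occur in some special classes. De Dios Pont, Jaming, Liehr and Taylor [7] study the open sets on which an ambiguity function can vanish. For the two thresholds above, the general bounds we know of come from decay estimates and Moyal's identity (Lemma 2.1). They do not distinguish summing from patching, or one window from many.

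**Question.** For windows with a given localization, how large can the two thresholds be? Can a well-designed single window, or a sum of many, match patching?

For $\beta>3$ and $R\ge1$ we prove
$$\sup_{\|\mathbf g\|_\beta\le1}\varepsilon_{\rm pat}(\mathbf g,R)\asymp R^{-\beta},\qquad \sup_{\|\mathbf g\|_\beta\le1}\varepsilon_{\rm sum}(\mathbf g,R)\asymp R^{-\beta-1},\tag{1.2}$$
where the suprema run over all finite families. One fixed pair attains the first order for all $R$. Hence two is exactly the number of windows needed for optimal coverage. At the threshold where this pair covers $B_R$, for large $R$, every sum misses a fixed proportion of the disc. In $Q^s$ with $s>1/2$, summing also loses a power of $R$, although we do not determine the exact power.

The main result is the upper bound for summing, and its mechanism is simple. Along a line at distance $d$ from the origin, a sum of ambiguity functions consists of two waves $e^{\pm\pi idt}$ with slowly varying amplitudes. If the sum stays away from zero, one wave dominates throughout, so the argument advances by about $\pm\pi d$ per unit length. Around a suitable triangle these advances cannot cancel, yet a zero-free function has winding number zero. This is in the spirit of the Zak transform proofs of the Balian–Low theorem (see [10]), although no lattice is present here.

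Section 2 constructs the windows that attain (1.2). Section 3 proves the obstruction, Section 4 derives error rates for noisy data, and Section 5 concludes.

## 2. Optimal windows for patching and for summing

Implicit constants never depend on $R$, on the windows or on their number. We write $\pi(x,y)u(t)=e^{2\pi iyt}u(t-x)$ and $T^*(z)=\overline{T(-z)}$, and $h_n$ is the $n$-th normalized Hermite function. The following facts are standard [9, 11].

- We have $\mathcal A(v,u)=\mathcal A(u,v)^*$ and $\|\mathcal A(u,v)\|_\infty\le\|\mathcal A(u,v)\|_2=\|u\|_2\|v\|_2$. The functions $\mathcal A(h_l,h_n)$ form an orthonormal basis of $L^2(\mathbb R^2)$.
- Applying a fractional Fourier transform to $u$ and $v$ rotates $\mathcal A(u,v)$. These transforms fix $h_0$, so they preserve both localization norms. We refer to this as *rotation invariance*.
- Since $V$ is an isometry,
$$|\mathcal A(u,v)(z)|\le\int|Vu(z+p)|\,|Vv(p)|\,dp.\tag{2.1}$$

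We also use the identity
$$\big(|\mathcal Ag|^2*e^{-\pi|\cdot|^2}\big)(z)=\int|Vg(z+p)|^2|Vg(p)|^2\,dp,\tag{2.2}$$
whose two sides have the same Fourier transform by (1.1). These facts give the familiar size bounds.

**Lemma 2.1.**

(a) *If $\beta>2$, then $\sum_j|\mathcal Ag_j(z)|\lesssim\|\mathbf g\|_\beta^2\langle z\rangle^{-\beta}$. The family $t\mathbf g=(tg_j(t))$ satisfies $\|t\mathbf g\|_{\beta-1}\lesssim\|\mathbf g\|_\beta$.*

(b) *If $s\ge0$, then $\big\|\langle z\rangle^s\sum_j|\mathcal Ag_j|\big\|_2\lesssim\|\mathbf g\|_{Q^s}^2$.*

*Proof.* The first bound follows from (2.1), Cauchy–Schwarz in $j$, and $\langle\cdot\rangle^{-\beta}*\langle\cdot\rangle^{-\beta}\lesssim\langle\cdot\rangle^{-\beta}$. For the second, write $V(tg)=xVg+V_{th_0}g$ and apply (2.1) and Minkowski's inequality to the last term. Integrating (2.2) against $\langle z\rangle^{2s}$ gives (b) for one window, and we sum over $j$. ∎

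### 2.1. Two windows for patching

The first construction shows that patching attains these bounds. It uses a comb of narrow pulses, whose own ambiguity function vanishes on vertical strips. A similar use of supports appears in [7], where it serves to prescribe zeros. Between the strips we isolate a cross term by subtraction, as in polarization methods [3, 13].

**Proposition 2.2.** *Let $w\ge0$ be an even function on $\mathbb R^2$ such that $w_\lambda=\sup_{|z-\lambda|\le2}w(z)$ is square summable over $\lambda\in\mathbb Z^2$. There are $g_1,g_2\in L^2(\mathbb R)$ with $\max_j|\mathcal Ag_j|\ge w$ everywhere and*
$$|Vg_j(z)|\le C_L\Big(\langle z\rangle^{-L}+\sum_\lambda w_\lambda\langle z-\lambda\rangle^{-L}\Big)\qquad\text{for all }L>2,$$
*where $C_L$ does not depend on $w$.*

*Proof.* Take a nonzero, real, even, smooth function $\zeta_0$ supported in $[-\frac1{16},\frac1{16}]$, and put
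$$\Phi(y)=\int_{|y|}^\infty u\,\widehat{\zeta_0}(u)^2\,du .$$
This is an even, positive Schwartz function, strictly decreasing on $[0,\infty)$. Define $\zeta$ by $\widehat\zeta=\Phi$. Since $t\zeta(t)$ is a multiple of $(\zeta_0*\zeta_0)'$, the function $\zeta$ is supported in $[-\frac18,\frac18]$.

Choose real smooth functions $\phi$ and $\psi$ as follows. The first is supported in $[-1,0]$ and equals $1$ on $[-\frac78,-\frac18]$. The second is supported in $[-\frac12,\frac12]$ and equals $1$ on $[-\frac38,\frac38]$. The function $\kappa=|\mathcal A\phi|+|\mathcal A(\phi+\psi)|$ is even and rapidly decreasing. Define $\kappa_\lambda$ in the same way as $w_\lambda$.

Let $c_*=\Phi(\frac12)-\Phi(\frac32)$. For $\lambda=(n,m)$, put $c_\lambda=2(w_\lambda+\kappa_\lambda)/c_*$ if $n\ge1$, or if $n=0$ and $m\ge0$. Put $c_\lambda=0$ otherwise. Set
$$v=\sum_\lambda c_\lambda\pi(\lambda)\zeta,\qquad g_1=v+\phi,\qquad g_2=v+\phi+\psi .$$
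The bound on $Vg_j$ holds because $V\zeta$, $V\phi$ and $V\psi$ decrease rapidly. The part of $v$ in $[n-\frac18,n+\frac18]$ has Fourier transform $e^{-2\pi iny}P_n(y)$, where
$$P_n(y)=\sum_m c_{n,m}\Phi(y-m).$$

By symmetry it suffices to consider $z=(x,y)$ with $x\ge0$. In each of the following cases we locate an index $\lambda$ within distance $2$ of $z$ or $-z$. For this index, $c_*c_\lambda\ge2w(z)+2\kappa(z)$.

*Case 1: $n+\frac14\le x\le n+\frac34$ with $n\ge0$.* The supports give $V_vv=V_v\phi=0$ and $|V_\phi v|=P_n(y)$ at $z$. If $n\ge1$, or if $y\ge-\frac12$, take $\lambda=(n,m)$ with $|y-m|\le\frac12$, and with $m\ge0$ when $n=0$. Then $|\mathcal Ag_1(z)|\ge c_*c_\lambda-\kappa(z)\ge w(z)$. The half-strip $n=0$, $y<-\frac12$ is treated at the end.

*Case 2: $|x-n|\le\frac14$ with $n\ge1$.* The difference $V_{g_2}g_2-V_{g_1}g_1$ equals $V_\psi v+V_v\psi$ up to an error of modulus at most $\kappa$. Here $V_v\psi=0$ and $|V_\psi v|=P_n(y)\ge c_*c_\lambda$, with $\lambda$ as in Case 1. So the difference has modulus at least $2w(z)$.

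*Case 3: $0\le x\le\frac14$.* Now
$$V_\psi v+V_v\psi=P_0(y)+e^{-2\pi ixy}P_0(-y).$$
If $|y|\le\frac12$, its real part is at least $P_0(y)\ge c_*c_{0,0}$. Otherwise choose $m\ge1$ with $\big||y|-m\big|\le\frac12$. The modulus is then at least
$$P_0(|y|)-P_0(-|y|)=\sum_{l\ge1}(c_{0,l}-c_{0,-l})\big(\Phi(|y|-l)-\Phi(|y|+l)\big)\ge c_*(c_{0,m}-c_{0,-m}).$$
We conclude as in Case 2.

To cover the remaining half-strip, add $2(w_{0,m}+\kappa_{0,m})/c_*$ to $c_{0,m}$ for every $m\in\mathbb Z$, and define $v,g_1,g_2$ with these final coefficients. The addition is nonnegative and even in $m$. It therefore preserves the differences $c_{0,l}-c_{0,-l}$ and all the lower bounds above. Case 1 now applies for $n=0$ and every $y$, and the bound on $Vg_j$ still holds. ∎

**Corollary 2.3.** *Let $R\ge1$.*

(a) *For $\beta>2$, every family with $\|\mathbf g\|_\beta\le1$ has $\varepsilon_{\rm pat}(\mathbf g,R)\lesssim R^{-\beta}$. One such pair satisfies $\max_j|\mathcal Ag_j(z)|\gtrsim\langle z\rangle^{-\beta}$ on the whole plane.*

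(b) *For $s\ge0$, the supremum of $\varepsilon_{\rm pat}(\mathbf g,R)$ over $\|\mathbf g\|_{Q^s}\le1$ has order $R^{-s-1}$. A pair depending on $R$ attains this order.*

*Proof.* The upper bounds follow from Lemma 2.1. For the lower bounds, take $w=\langle z\rangle^{-\beta}$ or $w=R^{-s-1}\mathbf 1_{B_R}$ in Proposition 2.2, and normalize. ∎

### 2.2. Perturbed Hermite windows for summing

For summing we need a single function without zeros. We build it from thin sectors on which the phase turns in alternating directions. The idea of alternating between two incompatible gradients is borrowed from laminates in the calculus of variations; compare [14].

**Theorem 2.4.** *For every $\beta>3$ and $R\ge1$ there is a finite family with $\|\mathbf g\|_\beta\le1$ and $\varepsilon_{\rm sum}(\mathbf g,R)\gtrsim R^{-\beta-1}$.*

*Proof.* A multiple of $h_0$ handles bounded $R$, so assume that $R$ is large.

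*Step 1: the target function.* Choose an odd integer $M\in[R,R+2]$. Put $\delta=\pi/M$ and $r_0=(12\delta)^{-1/2}\asymp R^{1/2}$. Fix a smooth even function $\chi\ge0$, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\chi(t)+\chi(1-t)=1$ on $[0,1]$ and $\chi'(\frac12)\ne0$. In polar coordinates define
$$G_j(r,\theta)=\chi(\theta/\delta-j)\exp\big(-(-1)^j\pi ir^2(\theta-j\delta)\big),\qquad G=\sum_{j\text{ even}}G_j .$$
Then $G$ is $2\pi$-periodic in $\theta$. Since $M$ is odd, $G^*$ is the corresponding sum over odd $j$.

At $\theta=(j+\frac12+t)\delta$ with $|t|\le\frac12$, put $q=(-1)^j\pi r^2\delta$. Only $G_j$ and $G_{j+1}$ contribute, and
$$G+G^*=e^{-iq/2}\big(\cos qt+i\chi_1(t)\sin qt\big),\qquad \chi_1(t)=\chi(\tfrac12-t)-\chi(\tfrac12+t).$$
Since $|t|\lesssim|\chi_1(t)|\le1$, the modulus is at least $\max(|\cos qt|,|\chi_1(t)|)$. Distinguishing $|qt|\le1$ from $|qt|>1$ gives
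$$|G+G^*|\gtrsim\min(1,r_0^2/r^2).$$
For $r\le2r_0$, each $G_j$ has argument in $[-\pi/3,\pi/3]$, so $\operatorname{Re}(G+G^*)\ge\frac12$.

Let $0\le\omega\le1$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $r_k=2^kr_0$, and let $k_*$ be the first index with $r_{k_*}\ge R$. Define $T=\sum_{k=0}^{k_*}T_k$, where
$$T_0=\tfrac12\omega(r/r_0),\qquad T_k=\big(\omega(r/r_k)-\omega(r/r_{k-1})\big)(r/r_0)^2G\quad(k\ge1).$$
On $B_R$ we have $T+T^*=\omega(r/r_0)+(1-\omega(r/r_0))(r/r_0)^2(G+G^*)$. Consequently,
$$\operatorname{Re}(T+T^*)\ge\tfrac12\quad(r\le2r_0),\qquad |T+T^*|\gtrsim1\quad(2r_0\le r\le R).\tag{2.3}$$

*Step 2: derivative bounds.* Let $D_x=\partial_x-\pi iy$, $D_y=\partial_y+\pi ix$ and $\mathcal L=-(D_x^2+D_y^2)/(4\pi)$. For Schwartz functions, direct calculation gives
$$\mathcal A(u,v')=-D_x\mathcal A(u,v),\qquad \mathcal A(u,tv)=\tfrac{i}{2\pi}D_y\mathcal A(u,v).$$
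Hence $\mathcal L\mathcal A(u,h_n)=(n+\frac12)\mathcal A(u,h_n)$.

Put $\ell_k=R/r_k$, so that $\frac12\le\ell_k\lesssim r_k$. We claim that for every integer $m\ge0$,
$$\|\mathcal L^mT_k\|_\infty\le C_mR\,\ell_k^{2m-2}.\tag{2.4}$$
For $k=0$, note that $R\ell_0^{-2}\asymp1$ and that the coefficients of $D_x,D_y$ are $O(r_0)=O(\ell_0)$ on the support.

For $k\ge1$, the terms with even $j$ have supports with disjoint interiors. Each has the form $be^{-\pi ir^2(\theta-j\delta)}$, and the derivatives of $b$ of order $l$ are $O(R\ell_k^{l-2})$. Moving $(D_x,D_y)$ through the exponential turns it into $\nabla-2\pi i(\theta-j\delta)z$. The coefficient $(\theta-j\delta)z$ and all its derivatives are $O(1)$ on the support. This proves (2.4).

*Step 3: Hermite expansion.* Write $T_k=\sum_{n\ge0}\mathcal A(u_{k,n},h_n)$ in $L^2$, so that $\langle u_{k,n},v\rangle=\langle T_k,\mathcal A(v,h_n)\rangle$. We show that $u_n=\sum_ku_{k,n}$ satisfies
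$$\sum_n(n+1)^\beta\|u_n\|_2^2\lesssim R^{\beta+1},\tag{2.5}$$
$$\Big(\sum_n(n+1)^\beta|Vu_n(p)|^2\Big)^{1/2}\lesssim R^{\beta+1}\langle p\rangle^{-\beta}.\tag{2.6}$$

Since $T_k$ is supported in $B_{2r_k}$, Parseval's identity and (2.4) give
$$\sum_n(n+\tfrac12)^{2m}\|u_{k,n}\|_2^2=\|\mathcal L^mT_k\|_2^2\lesssim R^4\ell_k^{4m-6}.$$
By Hölder's inequality, $\sum_n(n+1)^\beta\|u_{k,n}\|_2^2\lesssim R^4\ell_k^{2\beta-6}$. Take square roots and sum over $k$. As $\beta>3$, the term $k=0$ dominates, and $\ell_0\asymp R^{1/2}$ gives (2.5).

For (2.6), recall that $|Vh_n(z)|^2=e^{-\pi|z|^2}(\pi|z|^2)^n/n!$. By Stirling's formula, for fixed $l\ge0$,
$$\int|z|^l|Vh_n(z)|\,dz=\frac{2^{(n+l)/2+1}\,\Gamma(\frac{n+l}2+1)}{\pi^{l/2}\sqrt{n!}}\lesssim(n+1)^{l/2+1/4}.$$
Put $X=(n+1)/\ell_k^2$. Integrating by parts in $Vu_{k,n}(p)=\langle T_k,\mathcal A(\pi(p)h_0,h_n)\rangle$ and using (2.4), we get for every $m$
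$$|Vu_{k,n}(p)|\lesssim R\ell_k^{-2}(1+X)^{-m}\int_{B_{2r_k}}|Vh_n(p-z)|\,dz .$$
On the domain of integration, $\langle p\rangle\lesssim r_k+|p-z|$. So $\langle p\rangle^\beta$ times the integral is at most a constant times
$$\big(r_k^\beta+(n+1)^{\beta/2}\big)(n+1)^{1/4}\lesssim r_k^\beta\,\ell_k^{1/2}(1+X)^{\beta/2+1/4}.$$
Taking $m\ge\beta+2$ and using $r_k\ell_k=R$ gives
$$(n+1)^{\beta/2}\langle p\rangle^\beta|Vu_{k,n}(p)|\lesssim R^{\beta+1}\ell_k^{-3/2}(1+X)^{-1}.$$
The $\ell^2$ norm in $n$ of the right side is at most $R^{\beta+1}\ell_k^{-1/2}$. Summing over $k$ proves (2.6).

*Step 4: the windows.* Let $\mu=c_0R^{-\beta-1}$ with a small constant $c_0>0$, and set
$$g_n=(n+1)^{-\beta/2}h_n+\mu(n+1)^{\beta/2}u_n,\qquad n\ge0 .$$
For integers $m$, the inequality $(n+1)^{-m}\le m!\,n!/(n+m)!$ gives $\sum_n(n+1)^{-m}|Vh_n(z)|^2\lesssim\langle z\rangle^{-2m}$. Hölder's inequality extends this to the exponent $\beta$. Together with (2.6), this shows $\|\mathbf g\|_\beta\lesssim1$.

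By (2.5), the following series converge uniformly:
$$\sum_n\mathcal Ag_n=P+\mu(T+T^*)+\mu^2\sum_n(n+1)^\beta\mathcal Au_n,\qquad P=\sum_n(n+1)^{-\beta}\mathcal Ah_n .$$
The term containing $\mu^2$ is $O(c_0\mu)$, again by (2.5).

To estimate $P$, use $\mathcal Ah_n=e^{-\pi r^2/2}L_n(\pi r^2)$ and the generating function of the Laguerre polynomials:
$$\sum_n\xi^n\mathcal Ah_n=\frac1{1-\xi}\exp\Big(-\frac{\pi r^2}2\cdot\frac{1+\xi}{1-\xi}\Big),\qquad0<\xi<1.$$
Since $(n+1)^{-\beta}=\Gamma(\beta)^{-1}\int_0^1\xi^n|\log\xi|^{\beta-1}d\xi$, we obtain $0<P\le P(0)e^{-\pi r^2/2}$. Thus $P$ only increases the real part for $r\le2r_0$, and it is $O(e^{-R/6})$ for $r\ge2r_0$.

By (2.3), for small $c_0$ and large $R$ we get $|\sum_n\mathcal Ag_n|\gtrsim\mu$ on $B_R$. A sufficiently long finite part of the family retains half of this bound. Normalizing it completes the proof. ∎

## 3. Limits on summing

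Throughout this section,
$$F=\sum_jc_j\mathcal Ag_j,\qquad c_j\in\mathbb C,\quad|c_j|\le1 .$$
This covers a single window, the summing scheme, and weighted versions of it.

### 3.1. Winding around a triangle

Let $S$ be a segment, parametrized by arc length $t$, on a line at distance $d>0$ from the origin. A *splitting* of $F$ on $S$ is a pair of continuous functions $a,b$ with
$$F=a(t)e^{\pi idt}+b(t)e^{-\pi idt}.$$
Given $\varepsilon>0$, call a subsegment *quiet* if the ranges of $a$ and $b$ on it each have diameter at most $\varepsilon/4$. Shifting or reversing the parameter does not affect this notion.

**Lemma 3.1.** *Suppose that $|S|\ge1/d$ and $|F|\ge\varepsilon$ on $S$. Suppose also that every subsegment of length $1/d$ is quiet, and that $S$ can be divided into $n$ quiet subsegments. Then the increment of $\arg F$ along $S$ is within $\pi+n$ of one of the numbers $\pm\pi d|S|$.*

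*Proof.* Suppose $|a(t_0)|=|b(t_0)|$. A subsegment of length $1/d$ containing $t_0$ also contains a point $t_1$ with
$$a(t_0)e^{\pi idt_1}+b(t_0)e^{-\pi idt_1}=0 .$$
Quietness gives $|F|\le\varepsilon/2$ at $t_1$, a contradiction.

So one amplitude is strictly larger on all of $S$, say $|a|>|b|$. Then $|a|\ge\varepsilon/2$, and
$$F=e^{\pi idt}\,a\,\big(1+e^{-2\pi idt}b/a\big).$$
The last factor has positive real part, so its argument changes by less than $\pi$. The argument of $a$ changes by at most $\pi/6<1$ on each quiet subsegment. ∎

Let $4\le W\le R/20$. Let $\mathcal D$ and $\mathcal D'$ be the closed discs with center $(R/2,0)$ and radii $R/20$ and $R/10$. Call a unit vector *steep* if its second coordinate has modulus at least $\frac12$. A line through $p\in\mathcal D'$ with steep direction $e$ has distance $d=|\det(p,e)|$ from the origin, and
$$R/8\le d\le R.\tag{3.1}$$

For $z\in\mathcal D$, let $\Delta_z\subset\mathcal D'$ be the closed equilateral triangle whose boundary starts at $z$ and follows the vectors $We_1,We_2,We_3$, where
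$$e_1=(0,1),\qquad e_2=(-\tfrac{\sqrt3}2,-\tfrac12),\qquad e_3=(\tfrac{\sqrt3}2,-\tfrac12).$$
All three directions are steep.

**Lemma 3.2.** *Suppose that on each side of $\Delta_z$ there is a splitting of $F$ such that all subsegments of length at most $8/R$ are quiet, and the side can be divided into at most $W^2/3$ quiet subsegments. Then $\min_{\Delta_z}|F|<\varepsilon$.*

*Proof.* Let $d_1,d_2,d_3$ be the distances from the origin to the lines of the three sides. On the $k$-th side, $\det(p,e_k)$ is constant. It is positive for $k=1$ and negative for $k=2,3$. Since $\oint(x\,dy-y\,dx)$ is twice the area,
$$d_1-d_2-d_3=\tfrac{\sqrt3}2W .$$
Hence $|\pm d_1\pm d_2\pm d_3|\ge\frac{\sqrt3}2W$ for every choice of signs.

If $|F|\ge\varepsilon$ on $\Delta_z$, then the total increment of $\arg F$ around the boundary is zero. Lemma 3.1 gives $\frac{\sqrt3}2\pi W^2\le3\pi+W^2$, which is false for $W\ge4$. ∎

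### 3.2. Windows with polynomial decay

**Theorem 3.3.** *Let $\beta>3$. There are constants $c>0$ and $C\ge1$, depending only on $\beta$, such that the following hold whenever $\|\mathbf g\|_\beta\le1$ and $R\ge1$.*

(a) $\min_{B_R}|F|\le CR^{-\beta-1}$.

(b) *For $C/R\le\lambda\le1$, the set $\{z\in B_R:|F(z)|\le\lambda R^{-\beta}\}$ has area at least $c\lambda^5R^2$.*

*Proof.* We may assume $R\ge80$. Lemma 2.1 shows that $tg_j\in L^2$, so we can differentiate twice in $y$ under the integral. The factorization $t^2-x^2/4=(t+x/2)(t-x/2)$ gives
$$(\partial_y^2+\pi^2x^2)F=-4\pi^2\sum_jc_j\mathcal A(tg_j).$$
Let $u(t)$ be the restriction of $F$ to a line at distance $d\ge R/8$ from the origin. Apply rotation invariance and Lemma 2.1(a), with the exponents $\beta$ and $\beta-1>2$. This gives
$$|u|\lesssim d^{-\beta},\qquad|u''+\pi^2d^2u|\lesssim d^{1-\beta}.$$

Define a splitting by
$$a=\tfrac12e^{-\pi idt}\Big(u+\frac{u'}{\pi id}\Big),\qquad b=\tfrac12e^{\pi idt}\Big(u-\frac{u'}{\pi id}\Big).$$
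Then $|a'|=|b'|=|u''+\pi^2d^2u|/(2\pi d)$. Within distance $1/d$ of any $t_0$, the terms $a(t_0)e^{\pi idt}$ and $b(t_0)e^{-\pi idt}$ come into phase. Hence $|a(t_0)|+|b(t_0)|\le\sup|u|+\sup(|a'|+|b'|)/d$. For some $C_1=C_1(\beta)\ge1$ we conclude that
$$|a|+|b|+|a'|+|b'|\le C_1R^{-\beta}.\tag{3.2}$$

Take $\varepsilon=32C_1R^{-\beta}/W$. By (3.2), all subsegments of length at most $8/W$ are quiet. Since $8/R\le8/W$ and $\lceil W^2/8\rceil\le W^2/3$, Lemma 3.2 applies. Every triangle $\Delta_z$ therefore contains a point $z_0$ with
$$|F(z_0)|<32C_1R^{-\beta}/W.\tag{3.3}$$
The choice $W=R/20$ proves (a).

For (b), take $C\ge1920C_1$ and $W=96C_1/\lambda$, so that $4\le W\le R/20$. Then $|F(z_0)|<\lambda R^{-\beta}/3$. On a line $z_0+te$ with $e$ steep, compare $u$ with
$$u_0(t)=a(0)e^{\pi idt}+b(0)e^{-\pi idt}.$$
By (3.2), $|u-u_0|\le C_1R^{-\beta}|t|$. The function $|u_0|$ has period $1/d$ and Lipschitz constant at most $\pi dC_1R^{-\beta}$. With $\rho=\lambda/(3\pi C_1)$, it follows that $|u(t)|\le\lambda R^{-\beta}$ whenever
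$$|t|\le\rho\quad\text{and}\quad\operatorname{dist}(t,d^{-1}\mathbb Z)\le\rho/d .$$

By (3.1) and the choice of $C$, we have $\rho d\ge25$. So these values of $t$ fill a subset of $[\rho/2,\rho]$ of measure at least $\rho^2/2$. Integrating over steep directions in polar coordinates, we find a set of area $\gtrsim\lambda^3$, within distance $1$ of $z_0$, on which $|F|\le\lambda R^{-\beta}$.

Finally, let $z$ range over a maximal $4W$-separated subset of $\mathcal D$. This subset has $\gtrsim(R/W)^2\asymp\lambda^2R^2$ points. The resulting sets are disjoint and lie in $B_R$, which proves (b). ∎

Corollary 2.3(a), Theorem 2.4 and Theorem 3.3(a) together prove (1.2). For one window, the obstruction can be stated in terms of the ambiguity function alone.

**Corollary 3.4.** *Let $g\in L^2(\mathbb R)$ satisfy $|\mathcal Ag(z)|=O(|z|^{-\beta})$ for some $\beta>3$. Then*
$$\liminf_{|z|\to\infty}|z|^{\beta+1}|\mathcal Ag(z)|<\infty .$$
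*In particular, no window has $|\mathcal Ag(z)|\asymp\langle z\rangle^{-\beta}$ with $\beta>3$.*

*Proof.* If $g\ne0$, then $|Vg|$ is bounded below on some disc $U$. By (2.2), $\int_{z+U}|Vg|^2=O(\langle z\rangle^{-2\beta})$. The sub-mean-value inequality for the Bargmann transform bounds $|Vg|^2$ at the center of a disc by a constant times its integral over that disc. So $\|g\|_\beta<\infty$. After normalizing $g$, apply (3.3) with $W=R/20$, noting that $|z_0|\asymp R$. ∎

### 3.3. Windows with finite moments

A moment condition controls the amplitudes only on average. We therefore use smaller triangles and average over their position.

**Theorem 3.5.** *Let $s>1/2$, $\sigma=\min(s,1)$ and $\gamma=\sigma(2\sigma-1)/(2\sigma+1)$. If $\|\mathbf g\|_{Q^s}\le1$ and $R\ge1$, then*
$$\min_{B_R}|F|\le C_sR^{-s-1-\gamma}.$$
*For $s=1$ the bound has order $R^{-7/3}$, whereas two patched windows attain the order $R^{-2}$.*

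*Proof.* We may assume that $R$ is large. Put $k(u,v)=\sum_jc_jg_j(u)\overline{g_j(v)}$ and $m=\sum_j|g_j|^2$, so that $|k(u,v)|^2\le m(u)m(v)$. Since $\int|Vg(x,y)|^2dy=(|g|^2*h_0^2)(x)$, we have $\int\langle t\rangle^{2s}m(t)\,dt\lesssim1$.

On the vertical line with abscissa $x>0$, cut the integral defining $F$ at $t=0$. This gives the splitting $F(x,y)=a_x(y)e^{\pi ixy}+b_x(y)e^{-\pi ixy}$, where
$$a_x(y)=\int_{v<x/2}k(v,v-x)e^{-2\pi ivy}dv,\qquad b_x(y)=\int_{v>-x/2}k(v+x,v)e^{-2\pi ivy}dv .$$
For an interval $I$ on this line and $\sigma<1$, define
$$\mathcal N_x(I)=\iint_{I\times I}\frac{|a_x(y)-a_x(y')|^2+|b_x(y)-b_x(y')|^2}{|y-y'|^{1+2\sigma}}\,dy\,dy' .$$
For $\sigma=1$, put $\mathcal N_x(I)=\int_I(|a_x'|^2+|b_x'|^2)$. In both cases $\mathcal N_x$ is superadditive over nonoverlapping intervals. Since $\sigma>1/2$, Morrey's inequality [8] bounds the diameters of the ranges on $I$:
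$$(\operatorname{diam}a_x(I))^2+(\operatorname{diam}b_x(I))^2\lesssim|I|^{2\sigma-1}\mathcal N_x(I).\tag{3.4}$$

In the integrals defining $a_x$ and $b_x$, the argument $v\mp x$ has modulus at least $x/2$. Plancherel's theorem therefore gives
$$\int_{R/8}^\infty\mathcal N_x(\mathbb R)\,dx\lesssim\int|v|^{2\sigma}m(v)\,dv\int_{|u|\ge R/16}m(u)\,du\lesssim R^{-2s}.$$
By Fubini's theorem, $\int\mathcal N_x([y,y+W])\,dy\le W\mathcal N_x(\mathbb R)$.

Rotation invariance provides a splitting and an energy $\mathcal N$ with the same estimates for each of the three side directions. Averaging over $z\in\mathcal D$, we find a triangle $\Delta_z$ each of whose sides $S$ satisfies $\mathcal N(S)\lesssim WR^{-2s-2}$.

Choose
$$W=R^{(2\sigma-1)/(2\sigma+1)},\qquad\varepsilon=KR^{-s-1}W^{-\sigma}=KR^{-s-1-\gamma},$$
where $K$ is a large constant. For large $R$ we have $4\le W\le R/20$, and
$$\mathcal N(S)\lesssim K^{-2}\varepsilon^2W^{2\sigma+1}=K^{-2}\varepsilon^2R^{2\sigma-1}.\tag{3.5}$$
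By (3.4), all subsegments of length at most $8/R$ are quiet if $K$ is large.

Divide $S$ into successive maximal quiet subsegments $I_1,\dots,I_{n+1}$. On each of the first $n$, the range of one amplitude has diameter exactly $\varepsilon/4$. By (3.4) and convexity,
$$\mathcal N(S)\gtrsim\varepsilon^2\sum_{i=1}^n|I_i|^{1-2\sigma}\ge\varepsilon^2n^{2\sigma}W^{1-2\sigma}.$$
Comparison with (3.5) gives $n\lesssim K^{-1/\sigma}W^2$. For large $K$, this implies $n+1\le W^2/3$, and Lemma 3.2 gives the bound. The statement about patching is Corollary 2.3(b). ∎

## 4. Stability estimates

We now turn the thresholds into error rates. Fix $\tau>0$ and $0<\nu\le1$. We consider signals with $\|f\|_{Q^\tau}\le1$ and data
$$|V_{g_j}f|^2+\eta_j,\qquad\sum_j\|\eta_j\|_2^2\le\nu^2,$$
with real-valued noise. The paper [2] measures noise in $L^1$. We use $L^2$, where Plancherel's theorem describes its amplification exactly.

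Both schemes produce an estimate $J$ of $\mathcal Af$ by dividing on a set $\Omega$ and putting $J=0$ elsewhere. The *worst-case error* of a method is the supremum of $\|J-\mathcal Af\|_2$ over the signals and noise just described.

For lower bounds we use the signals
$$f_{p,\alpha}=c\big(h_0+e^{i\alpha}\rho^{-\tau}\pi(p)h_0\big),\qquad\rho\ge1,\quad|p|\le\rho .$$
They are admissible for a small constant $c=c(\tau)$. Their ambiguity functions have the form
$$\mathcal Af_{p,\alpha}=A_0+c^2\rho^{-\tau}\big(e^{i\alpha}U+e^{-i\alpha}U^*\big),\qquad|U(z)|=e^{-\pi|z-p|^2/2},\tag{4.1}$$
where $A_0$ and $U$ do not depend on $\alpha$.

### 4.1. Stability of patching

**Proposition 4.1.** *Let $\beta>3$. Patching the pair of Corollary 2.3(a) on a suitable disc has worst-case error $\lesssim\nu^{\tau/(\tau+\beta)}$. Conversely, for every family with $\|\mathbf g\|_\beta\le1$, every reconstruction method has worst-case error $\gtrsim\nu^{\tau/(\tau+\beta)}$.*

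*Proof.* At each point of $B_R$, use the window with the larger value of $|\mathcal Ag_j|$. The noise contributes $O(\nu R^\beta)$. By Lemma 2.1(b), the part of $\mathcal Af$ outside $B_R$ contributes $O(R^{-\tau})$. Take $R=\nu^{-1/(\tau+\beta)}$.

For the converse, take $|p|=\rho$. Averaging the squared norm over $\alpha$ and using (4.1), we find $\alpha$ with
$$\|\mathcal Af_{p,\alpha}-\mathcal Af_{p,\alpha+\pi}\|_2\gtrsim\rho^{-\tau}.$$
By (1.1), (4.1) and Lemma 2.1(a), the exact data of these two signals differ by $O(\rho^{-\tau-\beta})$. If $\rho$ is a large constant times $\nu^{-1/(\tau+\beta)}$, they can produce the same noisy data. Any method then has error $\gtrsim\rho^{-\tau}$ for one of them. ∎

### 4.2. Stability of summing

**Theorem 4.2.** *Let $\beta>3$, $\|\mathbf g\|_\beta\le1$ and $F=\sum_j\mathcal Ag_j$. Let $\Omega\subset\{F\ne0\}$ be any measurable set chosen independently of the data. Then summing on $\Omega$ has worst-case error*
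$$\gtrsim\nu^{(2\tau+5)/(2\tau+2\beta+7)}.$$
*If $\tau>5\beta/2$, this is worse than the rate in Proposition 4.1 by a power of $\nu$, even when $\mathbf g$ and $\Omega$ depend on $\nu$.*

*Proof.* Let $C$ be as in Theorem 3.3, and put $\rho=C\nu^{-1/(\tau+\beta+7/2)}$. By part (b) of that theorem with $\lambda=C/\rho$, the set
$$H=\{z\in B_\rho:|F(z)|\le C\rho^{-\beta-1}\}$$
has area $\gtrsim\rho^{-3}$.

Suppose first that $E=H\cap\Omega$ has positive measure. Put noise of norm $\nu$ on the first window only, with $\mathcal F\eta_1(y,-x)$ a positive multiple of $\mathbf 1_{E\cup(-E)}(x,y)$. This noise is real. The resulting error on $E$ is $\gtrsim\nu\rho^{\beta+1}\asymp\rho^{-\tau-5/2}$.

Otherwise $J=0$ almost everywhere on $H$. Some unit disc with center $p\in B_\rho$ meets $H$ in area $\gtrsim\rho^{-5}$. Averaging over $\alpha$ in (4.1), we find $\alpha$ with
$$\|\mathcal Af_{p,\alpha}\|_{L^2(H)}\gtrsim\rho^{-\tau}\|U\|_{L^2(H)}\gtrsim\rho^{-\tau-5/2}.$$

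In both cases the error is $\gtrsim\rho^{-\tau-5/2}$, which is the stated bound. Its exponent of $\nu$ is smaller than $\tau/(\tau+\beta)$ exactly when $\tau>5\beta/2$. ∎

**Remark 4.3.** An estimate of $\mathcal Af$ gives an estimate of $f$. The map
$$J\mapsto\int J(t-t',y)e^{\pi i(t+t')y}\,dy$$
is unitary and sends $\mathcal Af$ to the kernel $f(t)\overline{f(t')}$. Let $\tilde f(t)\overline{\tilde f(t')}$ be a best approximation of the image of $J$ among kernels of this form. It is found from the top of the spectrum of the Hermitian part. The inequality
$$\tfrac12\big(\|f\|_2^2+\|\tilde f\|_2^2\big)\min_\alpha\|f-e^{i\alpha}\tilde f\|_2^2\le\|\mathcal Af-\mathcal A\tilde f\|_2^2$$
from [15, Lemma 2.1] then yields $\|f\|_2\min_\alpha\|f-e^{i\alpha}\tilde f\|_2\le2\sqrt2\,\|J-\mathcal Af\|_2$. Theorem 4.2 concerns $J$ itself. It does not exclude that a nonlinear step of this kind repairs part of the loss.

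## 5. Conclusions

For windows with time-frequency decay of order $\beta>3$, we have found the best possible order of the threshold in both direct schemes of [2]. Two patched windows reach the limit imposed by decay. Summing loses exactly one power of the radius, however many windows are allowed, and a single window loses at least as much.

Two exponents remain undetermined. Theorem 2.4 does not bound the number of windows, so the best threshold for one window may be smaller than $R^{-\beta-1}$. We also do not know whether the exponent in Theorem 3.5 is sharp.
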